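# The Sample-Round Trade-off in Federated Q-Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that use generative models to learn the optimal Q-function of a Markov decision process with horizon $H$ and $A$ actions. The optimal Q-function is linear in $d$ known features and has action gap $\Delta$. In the tabular case, Salgia and Chi showed that averaged Q-learning gains from collaboration only if the number of communication rounds is nearly linear in the horizon. We prove that with linear features this barrier holds for *every* protocol, even with unlimited messages, adaptive local sampling and two actions. We construct problems that one agent solves with $\tilde O(H^3/\Delta^2)$ samples, and on which more than a polylogarithmic speedup requires $\tilde\Omega(H)$ rounds. A matching algorithm shows that a speedup of $M/K$ takes $\Theta(1+H\log A\log d/\log^2K)$ rounds, for a wide range of $K$.

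**Keywords:** federated Q-learning, linear function approximation, round complexity, lower bounds

## 1 Introduction

Reinforcement learning (RL) needs many samples, and a common remedy is to collect them in parallel. In federated RL, $M$ agents sample from the same Markov decision process (MDP) and synchronize occasionally. The aim is a linear speedup with few synchronizations.

Salgia and Chi (2024) found an obstacle in tabular MDPs with discount factor $\gamma$. If agents run Q-learning with standard step sizes and average their iterates, they need $\Omega\big(\frac{1}{(1-\gamma)\log^2N}\big)$ rounds to gain from collaboration. Here $N$ is the number of samples per agent and state-action pair.

This bound cannot hold for all protocols with unrestricted messages. In a tabular MDP, the agents can sample every pair, pool their data once, and solve the empirical model, which is minimax optimal (Azar et al., 2013). Salgia and Chi ask what happens with function approximation, with a finite horizon, and beyond their class of algorithms.

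We take these three directions together. We assume that $Q^\star$ is linear in known features and has an action gap, a model that is learnable with polynomially many generative samples (Du et al., 2020). We ask two questions.

- *Is the barrier intrinsic?* Can a learnable problem force nearly one round per step of the horizon, whatever the agents compute and transmit?
- *What does a round buy?* How does the best possible speedup depend on the number of rounds?

### 1.1 Main results

- **A lower bound for all protocols.** Let $d$ be at least polylogarithmic in $MHA$. We construct a family of MDPs on which a speedup beyond $O(\log^3(MHAd))$ requires
$$\Omega\left(\frac{H\log A\log d}{\log^2(MHAd)}\right)$$
rounds (Theorem 1). The bound also holds for discounted MDPs, with $H\asymp\frac1{1-\gamma}$. It does not weaken as the gap shrinks and the sample size grows.

- **A matching algorithm.** We give an $R$-round algorithm for every $R$ (Theorem 2). The two theorems determine the number of rounds needed for a speedup of $M/K$ up to a universal constant, for $\mathrm{poly}(H,A,d)\le K\le\sqrt M$ and under mild conditions on $d$ and $\Delta$ (Corollary 1).

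| Reference | Setting | Scope | Rounds |
|---|---|---|---|
| Salgia and Chi (2024) | tabular, discounted | averaged Q-learning | $\Omega\big(\frac1{(1-\gamma)\log^2N}\big)$ |
| Johnson et al. (2024) | linear, discounted, infinitely many actions | batched queries | $\Omega(\log\log d)$ |
| Du et al. (2020), run in parallel | linear $Q^\star$ with a gap | one algorithm | $H$ |
| **This work** | linear $Q^\star$ with a gap, $A\ge2$ | all protocols, speedup $M/K$ | $\Theta\big(1+\frac{H\log A\log d}{\log^2K}\big)$ |

*Table 1: Bounds on the number of rounds when any state-action pair can be queried.*

### 1.2 Related work

**Federated RL.** Khodadadian et al. (2022) and Woo et al. (2023) proved linear speedups for tabular Q-learning. The closest work to ours is Salgia and Chi (2024); see also the monograph of Chen et al. (2026). Min et al. (2023) and Liang et al. (2026) study communication for online learning with linear function approximation. Ziomek et al. (2022) bound the number of bits needed in distributed offline RL. To our knowledge, no earlier work shows that arbitrary protocols with a generative model and unlimited messages need nearly $H$ rounds.

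**Limited adaptivity.** Our protocol model follows collaborative best-arm identification (Tao et al., 2019). Bounds of nearly $H$ batches are known when trajectories must begin at an initial state (Huang et al., 2022; Zhang et al., 2022). They rest on the difficulty of reaching deep states, which a generative model removes. Johnson et al. (2024) allow arbitrary queries, but feedback is processed only between batches. Our agents adapt after every sample.

**Linear realizability.** Without a gap, a linear $Q^\star$ can require exponentially many samples (Weisz et al., 2021, 2022). The same is true with a gap but no generative model (Wang et al., 2021). We borrow three devices from the two papers of Weisz et al.: paying a reward only for a correct guess of a secret, shrinking values geometrically after wrong guesses, and spreading a guess over many steps. Our new ingredient is to chain many secrets, so that the incentives creating the gap for one secret are hidden behind the next. Showing that each round uncovers at most one secret follows the pattern of pointer chasing (Nisan and Wigderson, 1993) and of parallel optimization lower bounds (Woodworth et al., 2018).

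## 2 Background and Problem Formulation

Throughout, $\log$ has base two and $[n]=\{1,\dots,n\}$.

### 2.1 Markov decision processes

An MDP has disjoint finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, a set of $A\ge2$ actions, and known rewards $r(s,a)\in[0,1]$. An unknown kernel $P$ moves the state from each layer to the next. The optimal values satisfy
$$Q^\star(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V^\star(s'),\qquad V^\star(s)=\max_aQ^\star(s,a),$$
with $V^\star=0$ after layer $H$.

The class $\mathfrak M(H,A,d,\Delta)$ consists of MDPs with known features $\phi(s,a)\in\mathbb R^d$ that satisfy the two assumptions of Du et al. (2020).

1. *Realizability.* For each $h$ there is a vector $\theta_h$ with $Q^\star(s,a)=\langle\phi(s,a),\theta_h\rangle$ for all $s\in\mathcal S_h$ and all $a$.
2. *Gap.* Each difference $V^\star(s)-Q^\star(s,a)$ is either zero or at least $\Delta$.

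### 2.2 Protocols and performance measures

A query $(s,a)$ to the generative model returns an independent sample from $P(\cdot|s,a)$. An *$R$-round protocol* has a schedule $N_1,\dots,N_R$, fixed in advance as in Salgia and Chi (2024). In round $r$, each agent makes $N_r$ queries. Each query may depend arbitrarily on:

- a shared random seed;
- all data collected by all agents in earlier rounds;
- the agent's own data from the current round.

After round $R$, the server computes an estimate $\widehat Q$ from all the data. Messages and computation are unrestricted. The sample size per agent is $N=\sum_rN_r$.

A protocol is *accurate* on a set of MDPs if, on each of them, $\|\widehat Q-Q^\star\|_\infty\le\Delta/3$ with probability at least $3/4$. Let $\mathsf{SC}(M,R)$ be the least $N$ of an $R$-round protocol that is accurate on $\mathfrak M(H,A,d,\Delta)$. The *speedup* is $\mathsf{SC}(1,1)/\mathsf{SC}(M,R)$. The numerator is the sample complexity of one fully adaptive agent.

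## 3 Communication Complexity Lower Bound

**Theorem 1.** *There are universal constants $c_0,c_1,C_0,C_1>0$ with the following property. Let $K\ge1$ and $\lambda=\log(KHAd)$. Suppose that $d\ge C_0\lambda^{12}$, $0<\Delta\le Hd^{-1/3}$, and*
$$1\le R\le c_0\,\frac{H\log A\log d}{\lambda^2}.$$
*Put $N_\star=\dfrac{H^3\log A\log d}{\Delta^2\lambda^2}$. There is a family $\mathfrak F\subset\mathfrak M(H,A,d,\Delta)$, with common states, rewards and features, such that:*

*(a) One agent can be accurate on $\mathfrak F$ with $C_1N_\star$ samples.*

*(b) For every $M$, every $R$-round protocol that is accurate on $\mathfrak F$ has*
$$N\ge c_1N_\star\min\left\{\frac1{\lambda^3},\frac KM\right\}.$$

The proof is in Appendix A. With $K=M$, each of the $M$ agents needs as many samples as an agent working alone, up to a factor $O(\lambda^3)$. Smaller values of $K$ show that approaching a linear speedup takes still more rounds. Part (b) also holds for protocols that only output a $\Delta$-optimal policy from one initial state.

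The hard MDP has $T\asymp H\log A\log d/\lambda^2$ stages and secret keys $u_0,\dots,u_T$. The value of entering stage $t$ depends on $u_{t-1}$. Apart from a negligible remainder, this dependence can be observed only at states that spell out $u_t$.

The gap assumption requires a substantial penalty for misspelling $u_t$. Charging this penalty on the spot would reveal the key. We instead make the penalty part of the value of entering stage $t+1$, where it is protected by $u_{t+1}$. The keys must therefore be learned in reverse order. Each key costs either a communication round or about as many samples as one agent needs to learn it alone.

**Remark 1 (Discounted MDPs).** Let $\gamma\in[1/2,1)$ and $H=\lfloor\frac1{1-\gamma}\rfloor$, so that $\gamma^H\ge1/4$. Multiply the rewards in layer $h$ by $\gamma^{H-h}$, and append an absorbing state with reward zero. By backward induction, the optimal discounted Q-function equals $\gamma^{H-h}Q^\star$ on layer $h$. It is linear in $dH$ features and has gap $\Delta/4$. Both parts of Theorem 1 carry over with accuracy $\Delta/12$. This gives a lower bound of $\tilde\Omega(\frac1{1-\gamma})$ rounds for all protocols.

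**Remark 2 (Policy evaluation).** If $Q^\pi$ is linear for a known policy $\pi$, the agents can average rollouts of $\pi$ from the core pairs of Section 4. This divides the work by $M$ in one round. Salgia and Chi contrast evaluation and control for averaging algorithms. With linear features, that contrast holds for all protocols.

## 4 The Fed-Lookahead Algorithm

Running the backward induction of Du et al. (2020) in parallel takes one round per layer. Fed-Lookahead handles several layers in each round. Where the optimal actions are still unknown, the agents act randomly, and the server later keeps the trajectories that happened to act correctly. This is the random trajectory method of Kearns et al. (1999).

### 4.1 Algorithm description

**Core pairs.** In each layer $h$, choose at most $d$ pairs $x_{h,i}$ whose features form a basis of maximal volume for the span of that layer's features. By Cramer's rule, each pair $x$ in the layer has $\phi(x)=\sum_i\alpha_i(x)\phi(x_{h,i})$ with $|\alpha_i(x)|\le1$. Such a basis is a barycentric spanner (Awerbuch and Kleinberg, 2008). Realizability gives
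$$Q^\star(x)=\sum_i\alpha_i(x)Q^\star(x_{h,i}).\tag{1}$$

**Parameters.** For accuracy $\varepsilon$ and failure probability $\delta$, set
$$B=\Big\lceil\frac HR\Big\rceil,\qquad J=\max\left\{1,\Big\lceil\sqrt{2(B-1)\log d/\log A}\Big\rceil\right\},\qquad D=\Big\lceil\frac BJ\Big\rceil,$$
$$\eta=\frac{\varepsilon}{2d^D},\qquad I=\left\lceil\frac{A^{J-1}H^2\ln(2Hd/\delta)}{M\eta^2}\right\rceil.$$

**Rounds.** Split the layers into at most $R$ blocks of at most $B$ consecutive layers. Process one block per round, from last to first. Let $\bar h$ be the last layer of the current block. A policy $\widehat\pi$ is already known on the layers after $\bar h$.

1. For each layer $h$ in the block and each core pair $x_{h,i}$, each agent generates $I$ trajectories from $x_{h,i}$. Actions in layers $h+1,\dots,\min\{h+J-1,\bar h\}$ are uniformly random. If $h+J\le\bar h$, the trajectory stops on reaching layer $h+J$. Otherwise it follows $\widehat\pi$ from layer $\bar h+1$ to the end.
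2. The server processes the layers $h$ of the block in decreasing order.
   - It keeps the trajectories from layer $h$ whose random actions all agree with $\widehat\pi$.
   - It scores each by its total reward, plus $\widehat V$ of its last state if it stopped early.
   - It sets $\widehat Q(x_{h,i})$ to the average score, or to zero if no trajectory was kept.
   - It extends $\widehat Q$ to the layer by the formula in (1), sets $\widehat V=\max_a\widehat Q$, and lets $\widehat\pi$ be greedy.

### 4.2 Performance guarantees

**Theorem 2.** *Let $d\ge2$, $\delta\in(0,1)$ and $0<\varepsilon\le\min\{\Delta/3,H\}$. On every MDP in $\mathfrak M(H,A,d,\Delta)$, with probability at least $1-\delta$, Fed-Lookahead returns an optimal policy and an estimate with $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$. It uses at most $R$ rounds and*
$$N\le dH^2+\Gamma_R\,\frac{4d^3H^4\ln(2Hd/\delta)}{M\varepsilon^2},\qquad\text{where }\ \Gamma_R=2^{\sqrt{8(\lceil H/R\rceil-1)\log A\log d}}.$$

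**Corollary 1.** *There is a universal constant $C$ such that the following holds. Suppose that $H\ge2$, $(HAd)^C\le K\le\sqrt M$, $d\ge C\log^{12}K$, and $\Delta\le M^{-1/2}$. The least number of rounds that gives a speedup of at least $M/K$ is*
$$\Theta\left(1+\frac{H\log A\log d}{\log^2K}\right).$$

Both results are proved in Appendix B. The condition $\Delta\le M^{-1/2}$ ensures that there is enough sampling work to divide among the agents.

**The logarithmic factors.** A factor $K$ in samples pays for guessing about $\log K/\log A$ consecutive actions. It also pays for the error growth in about $\log K/\log d$ consecutive uses of (1). One round can cover the product of these two numbers of layers. Theorem 1 shows that no protocol improves on this by more than a constant factor.

**Linear speedup.** With $R=H$ we have $\Gamma_R=1$, and each agent needs to send only $d$ averages per round. If $A$, $d$ and $K$ are all fixed positive powers of $H$, Corollary 1 shows that $\Theta(H)$ rounds are necessary, with no logarithmic loss.

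## 5 Conclusion

With a linear $Q^\star$, the need for nearly one round per step of the horizon is a property of the problem. We determined the number of rounds up to constants in the range of Corollary 1. We did not determine the optimal powers of $d$ and $H$ in the sample complexity, and we did not optimize the exponent $12$. Our algorithm uses the layered structure, so we claim no upper bound for general discounted MDPs.

## A Proof of Theorem 1

We first construct the family and verify that it lies in $\mathfrak M(H,A,d,\Delta)$. We then show that one agent can learn the keys in turn. Finally, we show that a short round uncovers at most one key.

### A.1 Notation and preliminary results

**Parameters.** Let $q$ be the largest power of two with $3q^6\le d$. Set
$$b=\lfloor\log A\rfloor,\qquad k=b\lceil4\lambda/b\rceil,\qquad L=\lceil\lambda/\log q\rceil,\qquad \ell=L(k/b+2),$$
$$T=\lfloor H/(4\ell)\rfloor,\qquad H_0=H-T\ell-2,\qquad \sigma=\Delta/H_0,\qquad\kappa=q^2/k.$$
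A key has $k$ bits, and an action guesses $b$ of them. Each of the $T$ stages has $L$ phases and occupies $\ell$ layers.

For $C_0$ large enough,
$$16\le4\lambda\le k\le5\lambda,\qquad q\ge40k^2,\qquad \tfrac17\log d\le\log q\le\tfrac16\log d.\tag{2}$$
Hence $L$ lies between $\lambda/\log d$ and $14\lambda/\log d$, and $k/b+2$ lies between $\lambda/\log A$ and $14\lambda/\log A$. Taking $c_0=1/1600$ gives $1\le R\le H/(8\ell)$. It follows that
$$T\ge2R,\qquad H_0\ge H/2,\qquad\sigma\le2/q^2,\qquad T/\sigma^2=\Theta(N_\star).\tag{3}$$

**Fingerprints.** We use the standard polynomial test for equality of strings. For a bit string $x$, let $|x|$ be its Hamming weight, and let $p_x(\xi)=\sum_ix[i]\xi^{i-1}$, a polynomial over $\mathbb F_q$. For $x\in\{0,1\}^k$, let $Z(x)$ be the number of $\xi\in\mathbb F_q$ with $p_x(\xi)=0$. Then
$$Z(0)=q,\qquad 0\le Z(x)<k\quad\text{for }x\ne0.$$

For $w\in\{0,1\}^j$ with $j\le k$, and $z\in\{0,1\}^k$, define the error pattern $e(w,z)=(w\oplus z[1{:}j],\,0^{k-j})$. Since $\mathbb F_q$ has characteristic two,
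$$Z(e(w,z))=\sum_{\xi,y\in\mathbb F_q}\mathbf 1\{p_w(\xi)=y\}\,\mathbf 1\{p_{z[1:j]}(\xi)=y\}.$$
Let $\mathcal L_j$ be the real span of the functions $z\mapsto\mathbf 1\{p_{z[1:j]}(\xi)=y\}$ and $z\mapsto z[i]$. It has dimension at most $q^2+k$. It contains the constants, and it contains $Z(e(w,\cdot))$ and $|e(w,\cdot)|$ for every $w\in\{0,1\}^j$.

**Payloads.** States will carry a function of a key, which we call a payload. For $w\in\{0,1\}^k$, $\tau\in[k]$ and $a\in\{0,1\}$, let
$$g_{w,\tau,a}(z)=4a\big(2Z(w\oplus z)-2\tau+1\big)-12k|w\oplus z|,\qquad \beta_{\tau,a}=\frac{4ak(2\tau-1)}{q^2}.$$
Let $\mathcal F_1$ be the set of all $g_{w,\tau,a}$, and let $\mathcal F_{i+1}=\{\beta_{\tau,a}f:f\in\mathcal F_i,\ \tau\in[k],\ a\in\{0,1\}\}$. These are finite subsets of $\mathcal L_k$.

We have $|g_{w,\tau,a}(w)|\le8q$, and $|g_{w,\tau,a}(z)|\le20k^2\le 8q$ for $z\ne w$. Also $0\le\beta_{\tau,a}\le1/q$. Thus every $f\in\mathcal F_i$ satisfies
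$$\|f\|_\infty\le8q^{2-i},\qquad |f(z)|\le20k^2\ \text{ for all but at most one }z.\tag{4}$$

Let $f_0=g_{0,1,0}$. For $i\in[k]$, let $f_i=g_{w,1,0}$ with $w$ the $i$-th unit vector. Then
$$f_i(z)-f_0(z)=12k\,(2z[i]-1).\tag{5}$$

### A.2 The hard instance

The family $\mathfrak F$ has one MDP for each sequence of keys $u=(u_0,\dots,u_T)$, where $u_t\in\{0,1\}^k$. Where fewer than $A$ actions are specified, the remaining actions copy the first.

**Chains and payments.** Each layer has a *good* state and a *bad* state, which lead to the good and bad states of the next layer, respectively. The good states of the last $H_0$ layers have reward $1$. All other rewards in the MDP are $0$. To *pay* $\mu$ means to move to the next good state with probability $\frac12+\sigma\mu$, and to the next bad state otherwise. A payment is a transition and has no state of its own.

**Guess states.** There is a state $\mathsf{Guess}(t,i,f,w)$ for each $t\in[T]$, $i\in[L]$, $f\in\mathcal F_i$, and bit string $w$ of length $j\in\{0,b,2b,\dots,k\}$. It lies in layer
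$$2+(t-1)\ell+(i-1)(k/b+2)+j/b.$$
If $j<k$, the action $a\in\{0,1\}^b$ appends $a$ to $w$.

If $j=k$, the state is a *checkpoint*. With probability $\frac12$ it moves to $\mathsf{Test}(t,i,f,w,\tau)$ in the next layer, with $\tau$ uniform on $[k]$. Otherwise it pays
$$\begin{cases}2(1-k^2/q^2)f(u_{t-1})-4q+2k&\text{if }w=u_t,\\-2\kappa&\text{if }w\ne u_t.\end{cases}\tag{6}$$

**Test states.** At $\mathsf{Test}(t,i,f,w,\tau)$, the action $a\in\{0,1\}$ leads with probability $\frac12$ each to
$$\mathsf{Guess}(t,i+1,\beta_{\tau,a}f,\varnothing)\qquad\text{and}\qquad\mathsf{Guess}(t+1,1,g_{w,\tau,a},\varnothing).$$
If the second move skips layers, it passes through a deterministic line of *waiting* states.

**Boundary states.** For $t\in[T]$ and $f\in\mathcal F_{L+1}$, the *residual* state $\mathsf{Guess}(t,L+1,f,\varnothing)$ pays $f(u_{t-1})$. For $f\in\mathcal F_1$, the *final* state $\mathsf{Guess}(T+1,1,f,\varnothing)$ pays $f(u_T)$. Their layers are given by the formula above, and are at most $T\ell+2$.

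**Root.** At the root, in layer $1$, the action $a\in\{0,1\}$ leads to $\mathsf{Guess}(1,1,f_a,\varnothing)$.

By (2) and (4), every payment has $|\mu|\le2\kappa$. By (3), $2\kappa\sigma\le4/k\le\frac14$. Hence all payment probabilities lie in $[\frac14,\frac34]$. Only the payments depend on $u$.

### A.3 Realizability and the gap

Outside the two chains, define normalized values $v$ by
$$V^\star(s)=H_0/2+\Delta\, v(s),\qquad Q^\star(s,a)=H_0/2+\Delta\, v(s,a).$$
Paying $\mu$ has value $H_0(\frac12+\sigma\mu)$, so its normalized value is $\mu$.

**Lemma 1.** *Let $t\in[T]$, $i\in[L]$ and $f\in\mathcal F_i$. Write $F=f(u_{t-1})$ and $e=e(w,u_t)$. Then*
$$v(\mathsf{Guess}(t,i,f,w))=(F+\kappa)\frac{Z(e)^2}{q^2}-\kappa-3k|e|,\tag{7}$$
$$v(\mathsf{Test}(t,i,f,w,\tau),a)=a\left[\frac{2k(2\tau-1)F}{q^2}+2\big(2Z(e)-2\tau+1\big)\right]-6k|e|.\tag{8}$$
*In particular, $v(\mathsf{Guess}(t,i,f,\varnothing))=f(u_{t-1})$. At these states, every suboptimal action loses at least $1$ in normalized value.*

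*Proof.* We use backward induction over the layers. The identity $v(\mathsf{Guess}(t,i,f,\varnothing))=f(u_{t-1})$ holds at boundary states by definition.

*Test states.* The two successors have normalized values $\beta_{\tau,a}F$ and $g_{w,\tau,a}(u_t)$. Their average is (8). The first term in the bracket has magnitude at most $32k^2/q\le1$. The second is twice an odd integer. So action $1$ is optimal exactly when $\tau\le Z(e)$, and the two actions differ by at least $1$.

*Checkpoints.* Let $y=\min\{Z(e),k\}$. Since $\sum_{\tau\le y}(2\tau-1)=y^2$, the test states contribute
$$\frac1{2k}\sum_{\tau=1}^kv(\mathsf{Test}(t,i,f,w,\tau))=\frac{Fy^2}{q^2}+\frac{2Z(e)y-y^2}{k}-3k|e|.$$
If $e\ne0$, then $y=Z(e)$, and this equals $(F+\kappa)Z(e)^2/q^2-3k|e|$. The payment contributes $-\kappa$, which gives (7).

If $e=0$, the test states contribute $Fk^2/q^2+2q-k$. The payment contributes $(1-k^2/q^2)F-2q+k$. The sum is $F$, which again gives (7).

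*Other guess states.* Appending the correct $b$ bits of $u_t$ leaves $e$ unchanged, so this action has the value in (7). Appending any other bits gives a pattern $e'\ne0$ with $|e'|\ge|e|+1$.

Since $|F|\le8q\le\kappa$, the first term of (7) is nonnegative at $e$. At $e'$ it is at most $2\kappa k^2/q^2=2k$. A wrong guess therefore loses at least $3k-2k\ge1$, and (7) holds.

Finally, $w=\varnothing$ gives $e=0$, and then (7) equals $F$. ∎

**Lemma 2.** *There are features, independent of $u$, for which $\mathfrak F\subset\mathfrak M(H,A,d,\Delta)$.*

*Proof.* Lemma 1 gives the gap at guess and test states. By (5), action $u_0[1]$ is optimal at the root, with gap $12k\Delta$. At all other states, the actions are identical.

For realizability, fix a layer and regard each $Q^\star(s,a)$ in it as a function of $u$. Leaving boundary states aside, the guess or test states in this layer share one stage $t$ and one length of $w$. By (7) and (8), there is a single $j$ such that their Q-values lie in the span of the products
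$$f(u_{t-1})\,g(u_t)\,g'(u_t),\qquad f\in\mathcal L_k,\quad g,g'\in\mathcal L_j.$$

The Q-values of the chain states are constant. Each waiting state, boundary state or root has Q-values of the form $f(u_{t'})$ with $f\in\mathcal L_k$. At most two such indices $t'$ occur in one layer.

All Q-values in the layer therefore lie in a space of functions of $u$ with dimension at most
$$(q^2+k)^3+2(q^2+k)\le3q^6\le d.$$
Fix a basis of this space. Let $\phi(s,a)$ be the coordinates of $Q^\star(s,a)$, and let $\theta_h$ list the basis functions evaluated at $u$. Pad both with zeros to dimension $d$. ∎

### A.4 One agent: proof of part (a)

The agent learns $u_T,u_{T-1},\dots,u_0$ in turn. To learn $u_T$, it queries the final states with payloads $f_0,\dots,f_k$. To learn $u_t$ for $t<T$, it queries the checkpoints $\mathsf{Guess}(t+1,1,f_i,u_{t+1})$ for $0\le i\le k$.

In both cases, the probability of moving to the good state has the form $c+\alpha\sigma f_i(u_t)$. Here $\alpha\ge\frac12$, and neither $c$ nor $\alpha$ depends on $i$. By (5), estimating these $k+1$ probabilities with error below $3k\sigma$ determines $u_t$.

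By Hoeffding's inequality and a union bound, all keys are recovered with probability at least $3/4$ if each state is queried
$$\left\lceil\frac{\ln\big(8(T+1)(k+1)\big)}{18k^2\sigma^2}\right\rceil=O\left(\frac1{k\sigma^2}\right)$$
times. Here we used $T\le H\le2^k$ and $k\sigma^2\le1$. The total is $O(T/\sigma^2)=O(N_\star)$ queries. The keys determine $Q^\star$ exactly. ∎

### A.5 Many agents: proof of part (b)

For a query $x$ at a checkpoint or boundary state, let $\mu_x(u)$ be the amount that state pays. For other queries, let $\mu_x(u)=0$. The answer to any query can be simulated from one Bernoulli$(\frac12+\sigma\mu_x(u))$ bit and randomness independent of $u$. We may therefore assume that queries return these bits.

Let the keys be independent and uniform, and put
$$n=\left\lfloor\frac1{30000\,\sigma^2k^3}\right\rfloor.$$
By (2) and (3), $n\ge1$, so $n=\Theta(\sigma^{-2}k^{-3})$.

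**Lemma 3.** *Consider a protocol with at most $T$ rounds, in which each agent makes at most $n$ queries per round and $N$ in total. It guesses $u_0[1]$ correctly with probability at most*
$$\frac12+\sqrt{\frac{\sigma^2MN}{2KH}}.$$

*Proof.* By fixing the seed, we may assume that the protocol is deterministic. For $p,p'\in[\frac14,\frac34]$, we use
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\chi^2\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)=\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2.\tag{9}$$

**Step 1: erasing the early keys.** Let $\bar f$ denote $f$ clipped to $[-20k^2,20k^2]$. For $j\in[T]$, obtain $\mu^j$ from $\mu$ by three changes:

- Residual states pay $0$.
- Checkpoints of stages $t\le j$ always pay $-2\kappa$.
- The term $f(u_j)$ is replaced by $\bar f(u_j)$ at the checkpoints of stage $j+1$, or at the final states if $j=T$.

Define $\nu^j$ in the same way, with $0$ in place of $\bar f(u_j)$. Then $\mu^j$ depends only on $u_j,\dots,u_T$, and $\nu^j$ depends only on $u_{j+1},\dots,u_T$. Both are bounded by $2\kappa$ in magnitude, and
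$$|\mu^j_x-\nu^j_x|\le40k^2.\tag{10}$$

For each query $x$ there is an event $E_{x,j}$, either empty or of the form $\{u_t=z\}$ with $t\le j$ and $z$ fixed, such that
$$(\mu_x-\mu^j_x)^2\le16\kappa^2\,\mathbf 1\{u\in E_{x,j}\}+64q^{2-2L}.\tag{11}$$
Indeed, by (4), the first change has size at most $8q^{1-L}$. The second matters only if $u_t$ equals the checkpoint's string. The third matters only if $u_j$ is the one exceptional point in (4).

Let $\mathbb P$ be the true joint law of the keys and the data. Let $\mathbb H$ be their law when the queries of round $r$ are answered using $\mu^{T+1-r}$. Under $\mathbb H$, the data are independent of $u_0$, so the guess is correct with probability $\frac12$.

**Step 2: one agent rarely finds the next key.** Fix a round $r$ and let $j=T+1-r$. Let $X$ be a given query of a given agent in this round. We claim that
$$\mathbb H(u\in E_{X,j})\le2^{-\lambda}.\tag{12}$$

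Condition on $u_{j+1},\dots,u_T$ and on all data from earlier rounds. Under $\mathbb H$, those rounds involved no other keys. Hence $u_0,\dots,u_j$ remain independent and uniform. The query $X$ is now a function of the sequence $Y$ of this agent's earlier answers in round $r$, which has length at most $n$.

Let $\mathbb H_0$ be the conditional law of $(u_0,\dots,u_j,Y)$ when these answers are generated using $\nu^j$ instead of $\mu^j$. Under $\mathbb H_0$, the sequence $Y$ is independent of $u_0,\dots,u_j$. Therefore $\mathbb H_0(u\in E_{X,j})\le2^{-k}$.

Let $\Lambda$ be the likelihood ratio of the conditional law under $\mathbb H$ with respect to $\mathbb H_0$. It has one factor for each answer in $Y$. By (9) and (10), each factor has second moment at most $1+9600\sigma^2k^4$ under $\mathbb H_0$, given the keys and the previous answers. Hence
$$\mathbb E_{\mathbb H_0}\Lambda^2\le\exp(9600\,n\sigma^2k^4)\le e^{0.32k}\le2^{k/2}.$$
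By Cauchy–Schwarz, the conditional probability of $\{u\in E_{X,j}\}$ under $\mathbb H$ is at most $2^{k/4}2^{-k/2}\le2^{-\lambda}$. This proves (12).

**Step 3: summing over queries.** Order all $MN$ queries by round, then by agent, then by time. The keys have the same law under $\mathbb H$ and $\mathbb P$. The chain rule, together with (9), (11) and (12), gives
$$\mathrm{KL}(\mathbb H\,\|\,\mathbb P)\le6\sigma^2MN\left(16\kappa^22^{-\lambda}+64q^{2-2L}\right).$$
Since $k\ge16$, $q\ge32$ and $q^{-L}\le2^{-\lambda}$, each term in parentheses is at most $q^42^{-\lambda}/16$. Since $q^4\le d$ and $2^\lambda=KHAd$,
$$\mathrm{KL}(\mathbb H\,\|\,\mathbb P)\le\frac{\sigma^2MN}{KH}.$$
Pinsker's inequality completes the proof. ∎

**Finishing the proof.** Consider an accurate $R$-round protocol. The root has gap $12k\Delta$, so the protocol determines $u_0[1]$ with probability at least $3/4$. The same is true of a protocol that outputs a $\Delta$-optimal policy from the root with that probability.

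Suppose that $N\le Tn/2$. Split each round into pieces with at most $n$ queries per agent. The protocol can ignore the additional communication, so its output is unchanged. The number of rounds becomes
$$\sum_r\lceil N_r/n\rceil\le R+N/n\le T.$$
Lemma 3 then gives $\sigma^2MN\ge KH/8$. In all cases,
$$N\ge\min\left\{\frac{Tn}2,\ \frac{KH}{8\sigma^2M}\right\}.$$
Part (b) follows from $n=\Theta(\sigma^{-2}\lambda^{-3})$, $T\le H$ and (3). ∎

## B Analysis of Fed-Lookahead

### B.1 Establishing the sample complexity

Each agent generates $I$ trajectories from each of at most $dH$ core pairs. Each trajectory takes at most $H$ queries. Thus
$$N\le dH^2I\le dH^2+A^{J-1}d^{2(D-1)}\cdot\frac{4d^3H^4\ln(2Hd/\delta)}{M\varepsilon^2}.$$
If $B=1$, then $J=D=1$ and $\Gamma_R=1$. Otherwise $D-1\le(B-1)/J$, and the choice of $J$ gives
$$(J-1)\log A+\frac{2(B-1)\log d}{J}\le2\sqrt{2(B-1)\log A\log d}=\log\Gamma_R.$$
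This proves the bound on $N$ in Theorem 2.

### B.2 Establishing the error guarantee

Let $\mathrm{err}_h$ be the largest error of $\widehat Q$ in layer $h$. Fix $h$, and condition on all trajectories that start in later layers. These determine $\widehat Q$ and $\widehat\pi$ on those layers.

Suppose that $\mathrm{err}_{h'}\le\varepsilon$ for all $h'>h$. A greedy action in those layers loses at most $2\varepsilon<\Delta$. By the gap assumption, $\widehat\pi$ is optimal there.

The $MI$ trajectories from $x_{h,i}$ are conditionally independent. Each random action agrees with $\widehat\pi$ with probability $1/A$, whatever the state. So each trajectory is kept with the same probability $p\ge A^{1-J}$, and a kept trajectory has the law of a trajectory of $\widehat\pi$.

Define the *ideal score* by using $V^\star$ in place of $\widehat V$. For a kept trajectory, it lies in $[0,H]$ and has mean $Q^\star(x_{h,i})$.

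Let $W\sim\mathrm{Bin}(MI,p)$ be the number of kept trajectories, and let $\rho=2\eta^2/H^2\le1$. Say that the core pair *fails* if $W=0$, or if the average ideal score has error above $\eta$. By Hoeffding's inequality given $W$, the failure probability is at most
$$2\,\mathbb Ee^{-\rho W}=2\big(1-p(1-e^{-\rho})\big)^{MI}\le2e^{-MIp\rho/2}\le\frac{\delta}{Hd}.$$

If no core pair in layer $h$ fails, then (1) gives
$$\mathrm{err}_h\le\begin{cases}d(\eta+\mathrm{err}_{h+J})&\text{if }h+J\le\bar h,\\ d\eta&\text{otherwise.}\end{cases}$$
At most $D$ of the layers $h,h+J,h+2J,\dots$ lie in the block. So if no core pair has failed up to this point,
$$\mathrm{err}_h\le\eta(d+d^2+\dots+d^D)\le2\eta d^D=\varepsilon,$$
and the induction continues. A union bound over the location of the first failure completes the proof of Theorem 2. ∎

### B.3 Proof of Corollary 1

Let $\Pi=d^4H^5$, and let $c',C'$ denote positive universal constants. Apply Theorem 2 with $\varepsilon=\Delta/3$ and $\delta=1/4$. Since $M\Delta^2\le1$,
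$$\mathsf{SC}(M,R)\le\frac{C'\Gamma_R\Pi}{M\Delta^2}.$$

One agent can run the $H$-round algorithm without communicating, so $\mathsf{SC}(1,1)\le C'\Pi/\Delta^2$. Also $\mathsf{SC}(1,1)\ge c'/\Delta^2$. To see this, take one initial state whose actions all lead to a unit reward with probability $\frac{1\pm\Delta}2$. An accurate agent must distinguish the two signs, which takes $\Omega(\Delta^{-2})$ samples by (9) and Pinsker's inequality.

*Sufficiency.* For $R=\lceil32H\log A\log d/\log^2K\rceil$, we have $\Gamma_R\le\sqrt K$. The speedup is then at least $c'M/(C'\Pi\sqrt K)$. This is at least $M/K$ when $C$ is large enough, because $K\ge(HAd)^C$.

*Necessity.* Let $1\le R\le c_0H\log A\log d/(9\log^2K)$. Apply Theorem 1 with $K^2$ in place of $K$. Then $\lambda\le3\log K$, and the hypotheses hold when $C$ is large enough. Since $K^2\le M$ and $\lambda^5\le d$,
$$\mathsf{SC}(M,R)\ge\frac{c_1N_\star K^2}{\lambda^3M}\ge\frac{c_1K^2}{dM\Delta^2}.$$
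The speedup is therefore at most $C'\Pi dM/(c_1K^2)$, which is less than $M/K$ when $C$ is large enough. Every protocol uses at least one round, so the stated bound follows. ∎
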